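# Optimal NEXPTIME-Hardness of Approximating Smallest Models and Positive Tableau Certificates in Modal Logic

Claude

*Autonomous unpublished manuscript*

We determine how well an exponential-time procedure can exploit the existence of a small tableau for a satisfiable formula. Let $n$ be the number of distinct subformulas. For every $0<\varepsilon<1$, it is NEXPTIME-hard to distinguish satisfiable formulas of the basic modal logic K that have a tableau certificate with at most $2^{n^\varepsilon}$ clauses from those whose models all have at least $2^{(1-\varepsilon)n}$ states. The first exponent cannot be lowered to $n^{o(1)}$, and the second cannot exceed $n$. Unless EXPTIME = NEXPTIME, every exponential-time implementation of Kaminski and Smolka's incremental procedure therefore builds tableaux with at least $2^{(1-\varepsilon)n}$ clauses for some formulas where $2^{n^\varepsilon}$ clauses suffice.

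## 1 Introduction

Our subject is the size of the models and tableaux that modal provers construct. Pratt's abstract method [13] starts from all sets of subformulas and deletes those that cannot be realized. For a satisfiable formula of basic modal logic with $n$ distinct subformulas, it returns a model with at most $2^n$ states. Pratt's graph tableaux [14] contain only sets that are reachable from the input. Goré and Widmann [6] go further and stop as soon as a partial tableau settles the input.

Kaminski and Smolka [9] capture the last approach in a nondeterministic procedure IDP for modal logic with eventualities. A tableau that settles the input is called a certificate. All runs of IDP take at most exponential time, and every certificate is built by some run. They ask how IDP should choose its expansion steps so as to profit from small certificates, and they expect that no choice is perfect.

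The hardness of satisfiability does not answer this question. A procedure that is allowed exponential time can build a complete tableau on the side and find all satisfiable clauses before it makes its first choice. One might hope that it can then stay within a polynomial, or at least a quasi-polynomial, of the smallest certificate.

We show that this is impossible unless EXPTIME = NEXPTIME. For every $0<\varepsilon<1$, it is NEXPTIME-hard to distinguish the following two cases for a satisfiable formula:

- The formula has a certificate with at most $2^{n^\varepsilon}$ clauses.
- Every model of the formula has at least $2^{(1-\varepsilon)n}$ states.

The second case is semantic, so the result applies to every method that constructs explicit models. Under the same assumption, the approximation ratio $2^n$ of Pratt's abstract method cannot be improved to $2^{(1-\varepsilon)n}$ in exponential time. Our formulas need no star modalities. They belong to the logic K, whose satisfiability problem is only PSPACE-complete [10]. We do not treat certificates of unsatisfiability.

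The closest earlier results at the level of NEXPTIME concern exact size bounds written in binary. Rudolph and Schweizer [15] prove hardness for description logic models with a prescribed domain size, and Alrabbaa et al. [3] for description logic proofs of bounded size. Hardness of approximation has been studied at the level of NP, for propositional proofs [2] and for strategies in explicitly given games. In particular, Ehlers [4] shows that smallest stand-alone strategies are NP-hard to approximate within any polynomial. Our result holds against exponential time, and it shows that even the logarithm of the optimum is hard to approximate within a factor $n^{1-\varepsilon}$.

The proof uses a game in which one player claims to know a solution of an exponentially large constraint problem. He commits to it by evaluating a polynomial at a vector of points. If there are many possible vectors, he can cheat only by producing many different results. But if his opponent chooses the vector freely, the tableau is large for an honest player too. Our main idea is to use the *results of earlier tests* as the evaluation points. An honest player then faces few vectors, while a cheating player generates the variety that defeats him in the next test.

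The other ingredients have precedents. The encoding of games in K follows Ladner [10], and the halving of disputed claims is familiar from refereed games [5]. Umans [17] uses dispersers, and Marx [11] uses hashing, to create large gaps in minimization problems. Lemma 4.1 is a variant of known bounds for folded Reed-Solomon codes [7, 8].

We begin by recalling certificates and translating games into formulas. Next we define a single test and show how tests are composed. This yields the gap theorem. The last section draws the consequences for expansion strategies.

## 2 Formulas and Certificates

The **formulas** of K are built from $p$ and $\neg p$, where $p$ is a predicate, with $\wedge$, $\vee$, $\Diamond$, and $\Box$. They are interpreted in Kripke models as usual. We write $|s|$ for the length of $s$ as a string and $n(s)$ for the number of its distinct subformulas. Thus $n(s)$ is the cardinality of the least formula universe for $s$ in the sense of [9]. Algorithms receive formulas as strings. **Exponential time** means time $2^{P}$, where $P$ is polynomial in the input length.

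We recall the tableaux of [9], specialized to K. A **clause** is a nonempty set of subformulas of the input, none of which is a conjunction. For a set $A$ of formulas, $\lfloor A\rfloor$ is the clause obtained by splitting all top-level conjunctions. A clause is **clashed** if it contains some $p$ together with $\neg p$. A clause that is not clashed is a **$\beta$-clause** if it contains a disjunction, and an **$\alpha$-clause** otherwise. The **request** of $C$ is $\mathcal RC=\{\,u\mid \Box u\in C\,\}$. There are two kinds of links:

- For an $\alpha$-clause $C$ and $\Diamond u\in C$, an **$\alpha$-link** leads to $\lfloor \mathcal RC\cup\{u\}\rfloor$.
- For a $\beta$-clause $C$ and $u=v_0\vee v_1$ in $C$, a **$\beta$-link** leads to $(C\setminus\{u\})\cup\lfloor v_i\rfloor$, where $i\in\{0,1\}$.

A **tableau** is a set of clauses with links between them such that all $\beta$-links leaving one clause decompose the same disjunction. It is **evident** if it has no clashed clause, every $\alpha$-clause has links for all its diamonds, and every $\beta$-clause has at least one link. A **positive certificate** for $s$ is a tableau whose clauses are reachable from $\lfloor s\rfloor$ and which has an evident subtableau containing $\lfloor s\rfloor$.

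For satisfiable $s$, let $\operatorname{cert}(s)$ be the least number of clauses of a positive certificate, and let $\operatorname{mod}(s)$ be the least number of states of a model.

**Proposition 2.1** If $s$ is satisfiable, then $\operatorname{mod}(s)\le\operatorname{cert}(s)\le 2^{n(s)}$. Positive certificates can be recognized in polynomial time, and they can be converted in polynomial time into models with at most one state per clause.

**Proof** A positive certificate exists by Proposition 9.1 and Theorem 8.8 of [9], and there are at most $2^{n(s)}$ clauses. Eager pruning computes the largest evident subtableau of a tableau, and the $\alpha$-clauses of this subtableau are the states of a model [9, Theorems 7.3, 6.4, and 3.4]. ∎

Our reduction starts from the following problem. A **constraint circuit** is a Boolean circuit $\Phi(i,j,y,y')$ whose four arguments are $\ell$-bit numbers. Let $N=2^\ell$. A **solution** is a sequence $y_0,\dots,y_{N-1}$ of numbers below $N$ such that $\Phi(i,j,y_i,y_j)$ holds for all $i,j<N$.

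Given a nondeterministic exponential-time machine, one can map its inputs in polynomial time to constraint circuits that have a solution exactly if the input is accepted. Moreover, an accepting computation can be read off every solution. This is the usual computation table construction [12]. The index $i$ names a cell of the table, and $y_i$ describes the block of $2\times3$ cells at $i$. The circuit checks that blocks are legal, that overlapping blocks agree, and that the first and last rows are as required.

By adding input bits that $\Phi$ ignores, we may increase $\ell$. Hence we assume that $\Phi$ has at most $\ell$ gates and that $\ell$ is sufficiently large.

## 3 Register Games

We introduce games that can be translated into K with little overhead. Fix constants $b\ge w\ge1$. A **register game** has $R\ge1$ Boolean registers and a sequence $\Delta_1,\dots,\Delta_D$ of **instructions**. An instruction is a Boolean circuit of fan-in two with inputs $x,x'\in\{0,1\}^R$, $c\in\{0,1\}^b$, and $o\in\{0,1\}^w$. The same instruction may occur many times. The **weight** $\sigma$ of the game is the total number of gates and inputs of its distinct instructions.

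The players are Builder and Challenger. The registers start with $x_0=0^R$. In step $t$, Challenger chooses $c_t$, and Builder must answer with $x_t$ and $o_t$ such that $\Delta_t(x_{t-1},x_t,c_t,o_t)$ holds. A strategy for Builder may depend on the entire history. It is **winning** if it always provides such an answer.

The **trace** of a play is $o_1\dots o_D$. The **position** after $t$ steps is $(t,x_t,o_1\dots o_t)$. The traces and positions of a strategy are those that occur in plays following it. We will see that traces bound the size of models from below, and that positions bound the size of certificates from above.

Let $W$ be the least even number with $\binom W{W/2}\ge2^w$. Then $W=w+O(\log w)$ as $w$ grows. Fix distinct sets $A_o\subseteq\{1,\dots,W\}$ of cardinality $W/2$ for $o\in\{0,1\}^w$.

We use predicates $\mathsf x_i,\mathsf x'_i,\mathsf c_i,\mathsf o_i$ for the inputs of instructions, a predicate for every gate of every distinct instruction, and predicates $p_0,\dots,p_W$. Let $[c]$ and $[o]$ be the conjunctions of literals that give the $\mathsf c_i$ and $\mathsf o_i$ the values $c$ and $o$. Let $\hat\Delta$ be the usual propositional formula of linear size stating that all gates of $\Delta$ have correct values and that the output gate is true. We define

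$$\begin{aligned}
\mathit{ask}&:=\bigwedge_{c}\Diamond[c]\\
\mathit{copy}&:=\bigwedge_{i=1}^R\big((\mathsf x'_i\wedge\Box\mathsf x_i)\vee(\neg\mathsf x'_i\wedge\Box\neg\mathsf x_i)\big)\\
\theta&:=\bigvee_o\ \bigwedge_{i\in\{1,\dots,W\}\setminus A_o}\neg p_i\\
\mathit{emit}&:=\Box^D\theta\wedge\bigvee_o\Big([o]\wedge\bigwedge_{i\in A_o}\Box^Dp_i\Big)\\
\varphi_t&:=(\hat\Delta_t\wedge\mathit{ask}\wedge\mathit{copy}\wedge\mathit{emit})\wedge\Box\varphi_{t+1}\qquad(1\le t\le D)\\
\varphi_{D+1}&:=\Diamond^Dp_0
\end{aligned}$$

The **formula of the game** is

$$s:=\mathit{ask}\wedge\bigwedge_{i=1}^R\Box\neg\mathsf x_i\wedge\Box\varphi_1 .$$

In this section $s$ always denotes this formula, and hidden constants may depend on $b$ and $w$.

**Lemma 3.1** We have $WD\le n(s)\le(W+4)D+O(\sigma)$ and $|s|=O(D(D+\sigma))$.

**Proof** There are $WD$ formulas $\Box^tp_i$ with $1\le t\le D$ and $1\le i\le W$. Each of the families $\Box^t\theta$, $\Diamond^tp_0$, $\varphi_t$, and $\Box\varphi_{t+1}$ with $1\le t\le D$ contributes $D$ formulas. The first conjunct of $\varphi_t$ depends only on the instruction $\Delta_t$, so there are $O(\sigma)$ other subformulas. Each of these $D$ first conjuncts has length $O(D+\sigma)$. ∎

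**Lemma 3.2** From a finite model of $s$ with $M$ states, one can compute a winning strategy with at most $M$ traces, in time polynomial in $M$, $|s|$, and $2^{bD}$.

**Proof** Let $v_0$ satisfy $s$. Builder walks through the model. When he is at $v_{t-1}$ and receives $c_t$, he moves to a successor $v_t$ satisfying $[c_t]$, which exists because of $\mathit{ask}$. He answers with the values of the $\mathsf x'_i$ and $\mathsf o_i$ at $v_t$. By induction, $v_t$ satisfies $\varphi_t$ and the $\mathsf x_i$ have the values $x_{t-1}$ at $v_t$. Hence all answers are legal.

We show that $v_D$ determines the trace. Because of $\mathit{ask}$ and $\Box\varphi_{D+1}$, there is a path of length $D$ starting at $v_D$. Fix such a path depending only on $v_D$. For $1\le t\le D$, the state reached after $t$ steps of the path is reached from $v_t$ in $D$ steps. By $\mathit{emit}$, it satisfies $\theta$ and all $p_i$ with $i\in A_{o_t}$. Thus the set of all $i\ge1$ for which it satisfies $p_i$ contains $A_{o_t}$ and is contained in some $A_o$. Since $|A_o|=|A_{o_t}|$, this set equals $A_{o_t}$ and so determines $o_t$. ∎

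**Lemma 3.3** If a winning strategy has $M$ positions, then $s$ is satisfiable and $\operatorname{cert}(s)=O(M|s|^3)$.

**Proof** For a position $\pi=(t,x,o_1\dots o_t)$ of the strategy, let $B_\pi$ consist of

- the formula $\varphi_{t+1}$,
- the literals that give the $\mathsf x_i$ the values $x$, and
- the formulas $\Box^{D-1-(t-u)}\psi$ with $1\le u\le t$ and $\psi\in\{\theta\}\cup\{\,p_i\mid i\in A_{o_u}\,\}$.

An $\alpha$-clause *represents* $\pi$ if its request is $B_\pi$ and its diamonds are the formulas $\Diamond[c]$. The clause $\lfloor s\rfloor$ represents the initial position. The $\alpha$-links of every clause representing $\pi$ lead to the clauses $C_{\pi,c}=\lfloor B_\pi\cup\{[c]\}\rfloor$. We construct one path from each $C_{\pi,c}$.

Let $t<D$. Choose a legal answer $(x',o)$ to $c$ that leads to a position $\pi'$ of the strategy. Give the predicates the values determined by $x,x',c,o$ and by the evaluation of $\Delta_{t+1}$, and count all formulas starting with a modality as true. Then every formula in $C_{\pi,c}$ is true. Decompose the disjunctions in any order, always choosing a true disjunct. No clause on this path is clashed. In $\mathit{copy}$ and $\mathit{emit}$, the choices are determined by $x'$ and $o$. Hence the path ends in an $\alpha$-clause representing $\pi'$.

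Let $t=D$. Now $\Diamond^Dp_0$ is the only diamond of $C_{\pi,c}$. We follow it through $D$ $\alpha$-links. For $1\le u\le D$, the clause entered after $u-1$ of these links contains $\theta$, and among $p_1,\dots,p_W$ it contains exactly the $p_i$ with $i\in A_{o_u}$. We decompose $\theta$ by choosing the disjunct for $o_u$, which causes no clash. The path ends in $\{p_0\}$.

Collect $\lfloor s\rfloor$ and all clauses on these paths. Give every $\alpha$-clause all its links, and give every $\beta$-clause just one of the links by which a path leaves it. All links lead to collected clauses, so we have an evident tableau. Its part reachable from $\lfloor s\rfloor$ is a positive certificate.

A $\beta$-link decreases the total length of the formulas in a clause, which is at most $|s|^2$. Each of the $2^bM$ paths has at most $D\le|s|$ $\alpha$-links. The bound follows. ∎

## 4 Tests

Fix a constraint circuit $\Phi$, an integer constant $a\ge9$, and a prime $q$ with $N^a/2<q<N^a$. Let $\mathbb F$ be the field with $q$ elements, and let $\mathcal P$ be the set of polynomials in $\mathbb F[X]$ of degree less than $N$. Numbers below $N$ are regarded as elements of $\mathbb F$.

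Let $2\le m\le N$. The **window** of $f\in\mathcal P$ at $z\in\mathbb F$ is

$$f[z]:=(f(z),f(z+1),\dots,f(z+m-1))\in\mathbb F^m .$$

For $r\in\mathbb F^{4m}$, we write $f(r)\in\mathbb F^{4m}$ for the vector of values of $f$ at the components of $r$.

The first lemma says that a small set of vectors contains all windows of only few polynomials. Its proof follows Guruswami, Umans, and Vadhan [8], with an additive shift in place of a multiplicative one.

**Lemma 4.1** Let $S\subseteq\mathbb F^m$ and $|S|<N^{(a-3)m}$. Then fewer than $q^m$ polynomials in $\mathcal P$ have all their windows in $S$.

**Proof** There is a nonzero $Q\in\mathbb F[Y_0,\dots,Y_{m-1}]$ that vanishes on $S$ and has degree less than $N^{a-3}$ in every variable, since there are more coefficients than linear conditions. Let $f\in\mathcal P$ have all its windows in $S$. Then

$$Q(f(X),f(X+1),\dots,f(X+m-1))$$

vanishes on $\mathbb F$ and has degree less than $mN^{a-3}N\le N^{a-1}<q$. So it is the zero polynomial.

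Since $q$ is prime, the Artin-Schreier polynomial $X^q-X-1$ is irreducible over $\mathbb F$. In the field $\mathbb F[X]/(X^q-X-1)$ we have $f^{q^i}=f(X+i)$. Hence $f$ is a root of $Q(Y,Y^q,\dots,Y^{q^{m-1}})$ in this field. As $Q$ has degree less than $q$ in every variable, this univariate polynomial is nonzero and has degree less than $q^m$. Distinct members of $\mathcal P$ are distinct elements of the field, which proves the claim. ∎

The **list** $\mathcal L_S$ consists of the polynomials in $\mathcal P$ that have all their windows in $S$, together with all $vX^u$ for $v\in\mathbb F$ and $u<N$. A vector $r\in\mathbb F^{4m}$ **separates** $\mathcal L_S$ if the map $f\mapsto f(r)$ is injective on $\mathcal L_S$.

**Lemma 4.2** If $|S|<N^{(a-3)m}$, then fewer than $N^{4(a-3)m}$ vectors fail to separate $\mathcal L_S$.

**Proof** By Lemma 4.1 we have $|\mathcal L_S|\le q^m+qN\le2q^m$. So the list has at most $2q^{2m}$ unordered pairs. Two distinct members of $\mathcal P$ agree at fewer than $N$ points, and hence at fewer than $N^{4m}$ vectors. Since $a\ge9$,

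$$2q^{2m}N^{4m}\le2N^{(2a+4)m}\le N^{4(a-3)m}. \qquad∎$$

Figure 1 defines a game between Builder and Challenger that we call the **test at $r$**.

---

Parameter: a vector $r\in\mathbb F^{4m}$

1. Builder names $g_0\in\mathbb F^{4m}$.
2. Challenger names a **query** $(i,j)$ with $i,j<N$. Builder answers with $y,y'<N$.
3. Let $I_0=\{0,\dots,N-1\}$. For $d=1,\dots,\ell$, round $d$ has four moves:
   - Builder names $g_d^0,g_d^1\in\mathbb F^{4m}$.
   - Challenger names $z_d\in\mathbb F$.
   - Builder names $h_d^0,h_d^1\in\mathbb F^m$.
   - Challenger names a bit $e$. Let $g_d=g_d^e$ and $h_d=h_d^e$. Let $I_d$ be the lower half of $I_{d-1}$ if $e=0$, and the upper half otherwise.
4. Now $I_\ell=\{u\}$ for some $u$. Builder names $v\in\mathbb F$.
5. Challenger names a round $d$. The **result** is $h_d^0+h_d^1$.

Builder wins if all of the following conditions hold:

- (T1) $\Phi(i,j,y,y')$.
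- (T2) $g_d^0+g_d^1=g_{d-1}$ for all $d\ge1$.
- (T3) $h_d^0+h_d^1=h_{d-1}$ for all $d\ge2$ with $z_d=z_{d-1}$.
- (T4) The polynomial $f=vX^u$ satisfies $f(r)=g_\ell$ and $f[z_\ell]=h_\ell$. Moreover, $v=y$ if $u=i$, and $v=y'$ if $u=j$.

Figure 1: The test at $r$

---

Given a solution $y_0,\dots,y_{N-1}$, let $f_I=\sum_{i\in I}y_iX^i$. The **honest strategy** names $g_0=f_{I_0}(r)$ and answers $(i,j)$ with $y_i,y_j$. In round $d$ it names $f_I(r)$ and $f_I[z_d]$ for the two halves $I$ of $I_{d-1}$. Finally it names $v=y_u$.

**Proposition 4.3** The honest strategy is winning. Its results lie in a set of at most $2Nq$ vectors that does not depend on $r$.

**Proof** Conditions (T1) and (T4) are immediate, and (T2) and (T3) hold by linearity. Every result has the form $f_I[z]$, where $I$ is one of the fewer than $2N$ intervals obtained by repeated halving. ∎

We now turn to arbitrary strategies in games that contain tests. A strategy **reveals** a solution $y_0,\dots,y_{N-1}$ if some partial play following the strategy ends just before a query, and at this point the strategy answers every query $(i,j)$ with $y_i,y_j$.

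**Lemma 4.4 (Soundness)** Consider a winning strategy for the test at $r$ whose results all lie in $S$. If $r$ separates $\mathcal L_S$, then the strategy reveals a solution.

**Proof** We show that for every partial play that follows the strategy and ends after round $d$, there is an $f\in\mathcal L_S$ with the following properties. For $d=0$, we mean a play that ends after the answer to the query.

1. All exponents occurring in $f$ lie in $I_d$.
2. $f(r)=g_d$, and $f[z_d]=h_d$ if $d\ge1$.
3. The coefficient of $X^i$ is $y$ if $i\in I_d$, and the coefficient of $X^j$ is $y'$ if $j\in I_d$.

We use downward induction on $d$. For $d=\ell$, take the polynomial in (T4).

Let $d<\ell$. The strategy next names $g^0,g^1$. For every $z\in\mathbb F$ it then names $h^0(z),h^1(z)$. For every $z$ and every bit $e$, induction gives a polynomial $f^{e,z}\in\mathcal L_S$ with $f^{e,z}(r)=g^e$ and $f^{e,z}[z]=h^e(z)$. Since $g^e$ is named before $z$ and $r$ separates $\mathcal L_S$, this polynomial does not depend on $z$. Call it $f^e$, and let $f=f^0+f^1$.

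For every $z$ we have $f[z]=h^0(z)+h^1(z)$. This vector is in $S$, since Challenger may name round $d+1$ at the end. Hence $f\in\mathcal L_S$. Properties 1 and 3 are inherited from $f^0$ and $f^1$, whose exponents lie in the two disjoint halves of $I_d$. Property 2 follows from (T2) and, if $d\ge1$, from (T3) with $z=z_d$.

Finally, consider $d=0$. Since $g_0$ is named before the query and $r$ separates $\mathcal L_S$, we obtain the same $f$ for all queries. So the strategy answers every query with the corresponding coefficients of $f$. By (T1), these coefficients form a solution. ∎

## 5 Amplification

Lemmas 4.2 and 4.4 turn many vectors $r$ into many results, unless a solution is revealed. By Proposition 4.3, the honest strategy has few results however many vectors it faces. We exploit this difference by feeding results into further tests.

Let $m_j=\ell^{j+1}$. For all $j$ with $m_j\le N$, we define a game $G_j$ whose result lies in $\mathbb F^{m_j}$:

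- In $G_0$, Challenger names $\ell$ elements of $\mathbb F$. They form the result, and Builder wins.
- In $G_{j+1}$, the players play $4\ell$ consecutive copies of $G_j$. The results are concatenated to a vector $r\in\mathbb F^{4m_{j+1}}$. Then they play the test at $r$ with $m=m_{j+1}$. Its result is the result of $G_{j+1}$.

Builder wins a composite game if he wins all its tests. The result of several consecutive copies of $G_j$ is the concatenation of their results.

**Lemma 5.1** A winning strategy for $T$ consecutive copies of $G_j$ that reveals no solution has at least $N^{(a-3)m_jT}$ different results.

**Proof** For fixed $j$, the case $T=1$ implies the general case by induction on $T$. To see this, choose for every result of the first copy one play that produces it. After each such play, the strategy continues as a winning strategy for $T-1$ copies that reveals no solution. So the bounds multiply.

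We prove the case $T=1$ by induction on $j$. The game $G_0$ has $q^\ell\ge N^{(a-3)m_0}$ results.

Consider $G_{j+1}$, let $m=m_{j+1}$, and let $S$ be the set of all results of the strategy. Suppose $|S|<N^{(a-3)m}$. By the claim for $4\ell$ copies of $G_j$, at least $N^{4(a-3)m}$ different vectors $r$ occur as parameters of the final test. By Lemma 4.2, one of them separates $\mathcal L_S$. After a play producing this vector, the strategy wins the final test with all results in $S$. By Lemma 4.4 it reveals a solution, contrary to the assumption. ∎

## 6 The Gap

We now turn the games $G_j$ into register games. The registers forget each test once its result has been computed, which keeps the number of honest positions small. To obtain the factor $1-\varepsilon$ in the exponent, we arrange that almost all steps write results to the trace.

**Theorem 6.1** For every $0<\varepsilon<1$ there is a polynomial-time algorithm that maps a constraint circuit $\Phi$ to a satisfiable formula $s$ of K such that, with $n=n(s)$, we have $n\ge\ell$, $|s|=O(n^2)$, and:

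1. If $\Phi$ has a solution, then $\operatorname{cert}(s)\le2^{n^\varepsilon}$.
2. From a model of $s$ with fewer than $2^{(1-\varepsilon)n}$ states, a solution of $\Phi$ can be computed in time $2^{O(n)}$.

**Proof** *Parameters.* Let $w=a$, and let $W$ be as in Section 3. Since $W=a+O(\log a)$, we can choose $a\ge9$ such that

$$a-3>(1-\varepsilon)(W+4)(1+1/a).\tag{1}$$

Field elements are written with $\lambda=a\ell$ bits. Choose an integer constant $J\ge6/\varepsilon$ so large that primality of $\lambda$-bit numbers has uniform circuits of size $O(\ell^J)$. This is possible since primality is decidable in polynomial time [1]. Let

$$b=6\cdot4^Ja^2,\qquad k=\lambda m_J=a\ell^{J+2},\qquad L=\ell^{J+6}.$$

Hidden constants may depend on $\varepsilon$. Since $\ell$ is large, we have $m_J\le N$.

*The register game.* The registers hold a flag, the number $q$, a transcript, and slots for results. There are $4\ell$ slots for results of $G_j$ for every $j<J$, and one top slot of $k$ bits for the result of $G_J$. The transcript has room for the moves of one test or one copy of $G_0$. Altogether there are $O(\ell k)$ registers. Unless stated otherwise, a step keeps the registers unchanged, ignores $c$, and outputs $0^w$.

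In the first step, Builder chooses the flag and a prime $q$ with $N^a/2<q<N^a$. Such a prime exists by Bertrand's postulate. If the flag is set, every later instruction only requires that the registers stay unchanged and that $o$ consists of the first $w$ bits of $c$. Otherwise the players play $\ell^4$ copies of $G_J$ as follows.

A copy of $G_J$ is a fixed sequence of at most $2(4\ell)^J$ *episodes*. An episode of level $0$ is a copy of $G_0$. An episode of level $j\ge1$ is the final test of a copy of $G_j$, and it reads $r$ from the slots of level $j-1$. An episode consists of the following steps:

- A move of Challenger is a string of $\lambda$ bits, which is recorded in the transcript in $\lceil\lambda/b\rceil$ steps. It is read modulo the number of her options.
- A move of Builder is written to the transcript in one step.
- A closing step checks that Builder's moves are in range and, in a test, that (T1)–(T4) hold. It stores the result in the appropriate slot and clears the transcript.

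After each copy of $G_J$, there are $k/w=\ell^{J+2}$ steps that shift the result out of the top slot and output it, $w$ bits at a time.

Let $s$ be the formula of this game. It can be constructed in polynomial time. It is satisfiable by Lemma 3.3, since setting the flag yields a winning strategy.

*Size.* In an episode, Challenger has at most $2\ell+2$ moves and Builder has at most $2\ell+3$. So an episode takes at most $3\ell\lambda/b$ steps for large $\ell$. The episodes of one copy of $G_J$ take at most

$$2(4\ell)^J\cdot3\ell\lambda/b=\ell^{J+2}/a$$

steps. Hence

$$L+1\le D\le(1+1/a)L+1 .$$

An instruction that records a move is determined by the level and the offset within the episode. There are $O(\ell^2)$ such instructions, each of size $O(\ell k)$.

A closing instruction is determined by the level and the target slot, so there are $O(\ell)$ of them. Each evaluates $\Phi$ at most once and performs $O(\ell m_J)$ operations modulo $q$, using repeated squaring for (T4). An operation has a circuit of size $O(\lambda^2)$. Thus a closing instruction has size $O(\ell^2k)$.

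The first instruction and the shift instruction have size $O(\ell k)$. So the weight is $\sigma=O(\ell^3k)=O(L/\ell)$. Lemma 3.1 yields

$$L\le n\le(W+4)(1+1/a)L+O(L/\ell)$$

and $|s|=O(n^2)$. By (1), for large $\ell$,

$$(1-\varepsilon)n\le(a-3)L.\tag{2}$$

*Claim 1.* Let Builder leave the flag unset, choose a fixed prime, and play the honest strategy for a fixed solution in all tests. This strategy is winning. We count its positions at a given time $t$.

- The slots of level $0$ have at most $q^{4\ell^2}=2^{O(\ell^3)}$ joint values.
- Each of the $O(\ell)$ other slots is zero or holds an honest result, where the top slot may be shifted by an amount determined by $t$. By Proposition 4.3, each has $2^{O(\ell)}$ values.
- The transcript is determined by the slots and by the $O(\ell^2)$ bits recorded for Challenger in the current episode.
- The output so far is determined by at most $\ell^4$ honest results, so it has $2^{O(\ell^5)}$ values.

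Hence there are $2^{O(\ell^5)}$ positions in total. By Lemma 3.3 and $J\ge6/\varepsilon$,

$$\operatorname{cert}(s)\le2^{O(\ell^5)}\le2^{\ell^6}\le2^{L^\varepsilon}\le2^{n^\varepsilon}.$$

*Claim 2.* By Lemma 3.2 and (2), the model yields a winning strategy with fewer than $2^{(a-3)L}$ traces. Fix the first challenge. Builder's answer does not set the flag, since otherwise there would be at least $2^{w(D-1)}\ge2^{aL}$ traces. His answer also fixes the prime $q$.

Set all ignored challenge bits to zero, and fix an encoding of every move of Challenger. We obtain a winning strategy for $\ell^4$ consecutive copies of $G_J$. Different results yield different traces, and

$$N^{(a-3)m_J\ell^4}=2^{(a-3)L}.$$

By Lemma 5.1, the strategy reveals a solution. To find it, we inspect all partial plays that end before a query. For each of them we tabulate the answers to the $N^2$ queries and check whether they come from a solution. Since $bD=O(n)$, this takes time $2^{O(n)}$. ∎

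**Corollary 6.2** For every $0<\varepsilon<1$, it is NEXPTIME-hard to distinguish satisfiable formulas $s$ of K with $\operatorname{cert}(s)\le2^{n(s)^\varepsilon}$ from satisfiable formulas with $\operatorname{mod}(s)\ge2^{(1-\varepsilon)n(s)}$.

**Corollary 6.3** Let $0<\varepsilon<1$. For satisfiable formulas $s$ of K, each of $\operatorname{mod}(s)$ and $\operatorname{cert}(s)$ is NEXPTIME-hard to approximate within a factor $2^{(1-\varepsilon)n(s)}$. Their logarithms are NEXPTIME-hard to approximate within a factor $n(s)^{1-\varepsilon}$.

**Proof** Apply Theorem 6.1 with $\varepsilon/2$, and use $\operatorname{mod}(s)\le\operatorname{cert}(s)$. ∎

By Proposition 2.1, the larger exponent in Corollary 6.2 cannot exceed $n(s)$. The smaller exponent is optimal as well.

**Proposition 6.4** Let $g(n)=n^{o(1)}$ be computable in time polynomial in $n$. The set of satisfiable formulas $s$ with $\operatorname{cert}(s)\le2^{g(n(s))}$ is not NEXPTIME-hard under polynomial-time many-one reductions.

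**Proof** By guessing a certificate, the set can be recognized in nondeterministic time $2^{|s|^{o(1)}}$. If it were hard, every language in NEXPTIME could be recognized in nondeterministic time $O(2^{|x|})$ on inputs $x$. This contradicts the nondeterministic time hierarchy theorem [16]. ∎

## 7 Expansion Strategies

We return to the choice of expansion steps. An **implementation** of IDP is a deterministic algorithm that carries out a run of IDP. It may perform arbitrary side computations to select its steps. On a satisfiable input, it ends with a positive certificate. It turns out that in exponential time a very weak guarantee on the size of this certificate is as difficult to achieve as exact optimality.

**Theorem 7.1** The following statements are equivalent:

1. For every nondeterministic exponential-time machine, some deterministic exponential-time algorithm finds an accepting computation for every accepted input.
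2. Some exponential-time implementation of IDP ends with a smallest positive certificate on every satisfiable formula of K.
3. For some $0<\varepsilon<1$, some deterministic exponential-time algorithm returns a model with fewer than $2^{(1-\varepsilon)n(s)}$ states for every satisfiable formula $s$ of K such that $\operatorname{cert}(s)\le2^{n(s)^\varepsilon}$ and $n(s)$ is sufficiently large.

Each of them implies EXPTIME = NEXPTIME.

**Proof** Assume (1). Consider a machine that, given $s$ and a binary number $M$, guesses and checks a positive certificate with at most $M$ clauses. By trying $M=1,\dots,2^{n(s)}$, we find a smallest positive certificate in exponential time if there is one. IDP can add its links in breadth-first order and then apply eager pruning. If there is none, any run of IDP will do. This gives (2).

By Proposition 2.1, (2) implies (3) with $\varepsilon=1/2$.

Assume (3). Translate the input of the machine into a constraint circuit with sufficiently large $\ell$, and apply Theorem 6.1. If the input is accepted, the algorithm returns a model from which we compute a solution, and hence an accepting computation. This gives (1).

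Under (1), we decide acceptance by running the search algorithm up to its time bound and checking its output. ∎

**Corollary 7.2** Assume EXPTIME $\ne$ NEXPTIME, and let $0<\varepsilon<1$. For every exponential-time implementation of IDP, there are satisfiable formulas $s$ of K with arbitrarily large $n=n(s)$ such that $\operatorname{cert}(s)\le2^{n^\varepsilon}$ and the implementation builds at least $2^{(1-\varepsilon)n}$ clauses. The same holds, with states in place of clauses, for every deterministic exponential-time algorithm that constructs models.

IDP makes two kinds of choices at a $\beta$-clause. It selects a disjunction, and it selects the disjuncts to explore. The paths in Lemma 3.3 may decompose disjunctions in any order. So if $\Phi$ has a solution, every complete tableau containing $\lfloor s\rfloor$ contains a small certificate. The difficulty lies in choosing among satisfiable disjuncts so that different paths meet in the same clauses.

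Two restrictions of our results remain. First, the bounds are tight in terms of the number of distinct subformulas. In terms of string length, our construction guarantees only $2^{\Omega(\sqrt{|s|})}$ states in the large case. Second, all our formulas are satisfiable. We do not know whether the gap between $2^{n^\varepsilon}$ and $2^{(1-\varepsilon)n}$ is also NEXPTIME-hard for negative certificates in K.
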